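# Karhunen–Loève truncation error for the heat equation with a separated conductivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Karhunen–Loève expansion of a transient temperature converges very fast when the data are separated and the medium does not vary in time. We ask what remains of this when the conductivity is itself a finite sum of products of a function of time and a bounded function of space. We consider the Dirichlet problem in a bounded domain of $\mathbb R^d$, with a uniformly positive conductivity, a square integrable initial datum and a separated source. Set $\nu=\max(1/d,1/2)$. If the time factors of the conductivity are continuous, with modulus $O(|\log h|^{-\tau})$ for some $\tau\ge0$, the $L^2$-error after $M$ modes is $O(M^{-\alpha})$ for every $\alpha<\nu+\frac12+\tau$, whatever the contrast. No exponent above $\nu+\frac12+\tau$ holds in general, even for arbitrarily small perturbations $1+\theta(t)g(x)$ of a constant conductivity. If $\theta$ and $g$ are only measurable, with $|g|\le1$ and $|\theta|\le\delta$ small, the worst exponent is below $\nu+\frac12$ by an amount of exact order $\delta$. The proofs rely on triangular truncation in Schatten classes and on homogenization with interlaced space and time scales.

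*Keywords:* Karhunen–Loève decomposition; Proper Orthogonal Decomposition; Heat equation; Schatten classes; Homogenization

## 1. Introduction

Reduced models of evolution problems replace a field $T(x,t)$ by a short sum of products of functions of $x$ and functions of $t$. The Karhunen–Loève (KL) expansion, or Proper Orthogonal Decomposition, gives the best such sum in $L^2$. Its truncation error therefore limits the accuracy of every method of this type.

That error can be bounded through the Sobolev regularity of the field [1,2]. Azaïez and Ben Belgacem [2] pointed out that such bounds miss the behavior of temperature fields. For a time-independent conductivity and separated, band-limited data, they derived much faster decay from the displacement structure of a Gram matrix. Without the band limitation, bounds of the form $\exp(-c\sqrt M)$ are known for the related Lyapunov equations [3,4]. See [5] for elliptic problems with a Kronecker sum structure. A conductivity made of a single product $\theta(t)\gamma_1(x)$ reduces to the time-independent case by a change of the time variable.

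The next case is a sum of several products. It is the working assumption of space-time tensor solvers such as that of Boiveau, Ehrlacher, Ern and Nouy [6]. The displacement structure is then lost. To our knowledge, no rate is available for rough coefficients beyond the one due to regularity, which is $M^{-\nu}$ with
$$\nu=\max(1/d,1/2).$$
The closest result is by Kressner and Uschmajew [7]. It concerns bounded, positive definite operators of finite Kronecker rank, and gives an algebraic rate whose exponent tends to infinity as the condition number tends to one. It does not apply here, because preconditioning a differential operator destroys the finite Kronecker rank (see [8]).

We determine the exponent. For continuous time factors with modulus $O(|\log h|^{-\tau})$, the critical exponent is
$$\nu+\tfrac12+\tau .$$
Separation thus gains half an order, and converts logarithmic regularity in time into algebraic convergence. The exponent depends neither on the contrast nor on the number $R\ge2$ of products. In particular it does not improve as the conductivity approaches a constant. For measurable factors and a conductivity $1+\theta g$ of small amplitude $\delta$, the worst exponent lies between $\nu+\frac12-c_2\delta$ and $\nu+\frac12-c_1\delta$, with absolute constants $c_1,c_2>0$.

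The obstruction has a simple origin. A conductivity is averaged arithmetically where its time oscillations dominate, and harmonically where its space oscillations do. If the frequencies of $\theta$ and $g$ vary from cell to cell, the effective conductivity jumps across a moving front. It is then described by a triangular matrix, and is far from separated.

Several tools are borrowed. The upper bound follows the perturbation scheme of Meyers [9], with Macaev's theorem [10] in place of the Calderón–Zygmund inequality. The averaging rules belong to reiterated homogenization [11]. The passage from martingale transforms to lacunary Fourier multipliers goes back to Bourgain [12]. The determinant bound we need is due to Matoušek, Nikolov and Talwar [13].

Section 2 sets the problem. Section 3 proves the upper bounds (Proposition 3.4). Section 4 studies oscillating conductivities, and Section 5 deduces the lower bounds (Propositions 5.1 and 5.2). The Appendix deals with minors of triangular matrices.

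*Notation.* $\Omega\subset\mathbb R^d$ is a bounded domain and $J=(0,b)$. We set $H=L^2(\Omega)$ and $V=H^1_0(\Omega)$, and $\|\cdot\|$ is the norm of $L^2(\Omega\times J)$. The Dirichlet eigenpairs of $-\Delta$ are $(r_m,e_m)_{m\ge1}$. For $\tau\ge0$, $\mathcal C^\tau$ is the space of continuous functions on $\bar J$ such that
$$\|\theta\|_\tau=\|\theta\|_\infty+\sup_{t\ne t'}\ \log^\tau\!\big(e+|t-t'|^{-1}\big)\,|\theta(t)-\theta(t')|<\infty .$$
Thus $\mathcal C^0=C(\bar J)$. The same norm is used on $\mathbb R$.

## 2. Karhunen–Loève expansion of the temperature

Let $\mathcal H$ be a Hilbert space and $I$ an interval. Any $U\in L^2(I;\mathcal H)$ has an expansion $U=\sum_{m\ge1}\sigma_m\,\varphi_m\otimes v_m$, with orthonormal factors and non-increasing singular values $\sigma_m\ge0$. The distance from $U$ to the sums of $M$ products is
$$E_M(U;\mathcal H)=\Big(\sum_{m>M}\sigma_m^2\Big)^{1/2}.$$
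With the Schatten quasi-norm $\|U\|_{\mathcal S_p}=(\sum\sigma_m^p)^{1/p}$, we have
$$E_M(U;\mathcal H)\le M^{1/2-1/p}\|U\|_{\mathcal S_p},\qquad 0<p\le2. \tag{1}$$

The temperature $T\in L^2(J;V)\cap H^1(J;V')$ solves
$$\partial_tT-\operatorname{div}(\gamma\nabla T)=S\quad\text{in }\Omega\times J,\qquad T(\cdot,0)=a. \tag{2}$$
We assume that $a\in H$, that $S$ is a finite sum of products $f\otimes\psi$ with $f\in H$ and $\psi\in L^2(J)$, and that
$$\gamma(x,t)=\sum_{i=1}^R\theta_i(t)\gamma_i(x)\ge\gamma_*>0,\qquad \theta_i\in L^\infty(J),\ \gamma_i\in L^\infty(\Omega). \tag{3}$$
We write $A_i=-\operatorname{div}(\gamma_i\nabla\,\cdot)$ and $A(t)=\sum\theta_i(t)A_i$. The KL-approximation $T_M$ retains $M$ terms, so that $\|T-T_M\|=E_M(T;H)$.

Any rate in the energy norm adds to the rate due to regularity.

**Lemma 2.1.** *There are an integer $C_1$ and a constant $C$ such that, on every interval $I\subset J$,*
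$$E_{C_1M}(T;H)\le CM^{-\nu}E_M(T;V),\qquad M\ge1 .$$

**Proof.** Let $U$ be a best $M$-term approximation of $T$ in $L^2(I;V)$, with error $\eta$. Then $F=S-A(t)U$ has $O(M)$ terms, and $\|\partial_tT-F\|_{L^2(I;V')}\le C\eta$. Let $Y\subset L^2(I)$ be spanned by:

- the time factors of $U$, and primitives of the time factors of $F$;
- the indicators of $M$ equal subintervals of $I$;
- the functions $t\mapsto(T(t),e_m)_H$, for $m\le M$.

Then $\dim Y\le C_1M$. Let $Z$ be $T$ minus its orthogonal projection, in time, on $Y$. We have $\|Z\|_{L^2(I;V)}\le\eta$.

Since $Z(t)$ is orthogonal to $e_1,\dots,e_M$ and $r_{M+1}\ge cM^{2/d}$, we get $\|Z\|_{L^2(I;H)}\le CM^{-1/d}\eta$. Poincaré's inequality on each subinterval, applied to $T-\int F$, gives $\|Z\|_{L^2(I;V')}\le CM^{-1}\eta$. As $\|z\|_H^2\le\|z\|_V\|z\|_{V'}$, we also get $\|Z\|_{L^2(I;H)}\le CM^{-1/2}\eta$. ■

**Remark 2.1.** With $U=0$, the proof gives $\|T-T_M\|\le CM^{-\nu}$ for every bounded, uniformly positive conductivity, separated or not.

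## 3. Truncation error

After a dilation of time we may assume that $A(t)\ge1$ on $H$. Functions are complex valued in this section.

### 3.1. Frozen conductivity

Let $A\ge1$ be self-adjoint on $H$, with form domain $V$. For $j\ge0$, let $P_j$ be its spectral projector on $[2^j,2^{j+1})$. Let $Q_l$ be the projector of $L^2(\mathbb R)$ on the frequencies $2^l\le|\omega|<2^{l+1}$, with $|\omega|<2$ when $l=0$.

We study the causal contraction $K=A(\partial_t+A)^{-1}$ of $L^2(\mathbb R;H)$. Its symbol is $r/(r+\mathrm i\omega)$. For $r\in[2^j,2^{j+1})$ and $c=3\cdot2^{j-1}$,
$$\frac1{r+\mathrm i\omega}=\frac1{c+\mathrm i\omega}\sum_{q\ge0}3^{-q}\Big(\frac{c-r}{2^{j-1}}\Big)^q\Big(\frac c{c+\mathrm i\omega}\Big)^q. \tag{4}$$
Both brackets are bounded by one, and $|c+\mathrm i\omega|\ge2^{\max(j,l)}$ on the block $(j,l)$. Multiply (4) by $r$ when $l\ge j$. When $l<j$, multiply it by $-\mathrm i\omega$, which produces the symbol of $K$ minus one. We obtain
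$$K=\mathcal T+2\sum_{h\in\mathbb Z}\sum_{q\ge0}2^{-|h|}3^{-q}\,\mathcal D_{hq},\qquad \mathcal T=\sum_{j>l}P_j\otimes Q_l,\qquad \mathcal D_{hq}=\sum_{l-j=h}P_j'\otimes Q_l'. \tag{5}$$
Here $P_j'$ and $Q_l'$ are $P_j$ and $Q_l$ times multipliers bounded by one, which depend on $h$ and $q$.

We use two kinds of spaces $X\subset L^2(\mathbb R;H)$.

(a) For $1<p\le2$, $X=\mathcal S_p$.

(b) Let $0<p\le1$ and $\mu>1/p-1$. An *atom of length $\ell$* is a product $v\otimes\psi$ of unit vectors, where $Q_l\psi$ vanishes outside a set of $\ell$ consecutive indices $l$. We set
$$\|U\|_X^p=\inf\sum_n|c_n|^p\ell_n^{\mu p},$$
the infimum being over all expansions $U=\sum c_nU_n$ into atoms $U_n$ of lengths $\ell_n$.

In case (b), $\|\cdot\|_X^p$ is countably subadditive. So is $\|\cdot\|_{\mathcal S_p}^p$ (see [14]), and hence $\|U\|_{\mathcal S_p}\le\|U\|_X$. An operator bounded on $L^2$ is bounded on $X$ as soon as it sends every atom of length $\ell$ to an element of quasi-norm $O(\ell^\mu)$. In both cases, bounded operators of $H$ act on $X$ with at most their own norm.

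**Lemma 3.1.** *$K$ is bounded on $X$, uniformly in $A$. In case (a) its norm is at most $c_0/(p-1)$, where $c_0$ is absolute.*

**Proof.** By (5), it suffices to bound $\mathcal T$ and the $\mathcal D_{hq}$.

(a) Macaev's theorem [10, Chapter III, §6] states that triangular truncation, with respect to mutually orthogonal projectors, has norm at most $C/(p-1)$ on $\mathcal S_p$ for $1<p\le2$. This handles $\mathcal T$. The operator $\mathcal D_{hq}$ is the average over independent signs of $(\sum\epsilon_jP_j')\otimes(\sum\epsilon_jQ'_{j+h})$, so it is a contraction.

(b) Let $v\otimes\psi$ be an atom of length $\ell$. Its image by $\mathcal D_{hq}$ is a combination of at most $\ell$ atoms of length one. The moduli of the coefficients add up to at most one, by Cauchy–Schwarz. Their $p$-th powers thus add up to at most $\ell^{1-p}\le\ell^{\mu p}$.

For $\mathcal T$, enlarge the index set of the atom to an interval $\mathcal I$ of $2^m<2\ell$ integers, and bisect it repeatedly. Write $\mathcal I'_-$ and $\mathcal I'_+$ for the lower and upper halves of a dyadic subinterval $\mathcal I'$, and index sums of projectors by sets. Then
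$$\mathcal T(v\otimes\psi)=\sum_{j>\max\mathcal I}P_jv\otimes\psi+\sum_{\mathcal I'}P_{\mathcal I'_+}v\otimes Q_{\mathcal I'_-}\psi .$$
Generation $q$ contributes $2^q$ atoms of length $2^{m-q-1}$, whose coefficients again add up to at most one. Since $\mu p>1-p$,
$$\|\mathcal T(v\otimes\psi)\|_X^p\le\ell^{\mu p}+\sum_{q<m}2^{q(1-p)}2^{(m-q-1)\mu p}\le C\ell^{\mu p}.\qquad■$$

**Lemma 3.2.** *Multiplication by a function $\vartheta(t)$ has norm at most $\|\vartheta\|_\infty$ on $X$ in case (a). In case (b), its norm is at most $C\|\vartheta\|_{\tau'}$ for any $\tau'>\mu$.*

**Proof.** Only (b) needs a proof. Let $\|\vartheta\|_{\tau'}=1$. Take a Schwartz function $\phi$ with integral one and spectrum in $[-\frac12,\frac12]$. Then $\vartheta^{(n)}=\vartheta*2^n\phi(2^n\cdot)$ has spectrum in $|\omega|\le2^{n-1}$, and
$$\|\vartheta-\vartheta^{(n)}\|_\infty\le C(n+1)^{-\tau'}.$$

Consider an atom $v\otimes\psi$ with indices $n,\dots,n+\ell-1$. The function $\vartheta^{(n)}\psi$ involves only the indices from $n-1$ to $n+\ell$. Set $n_q=2^q(n+1)-1$. The function $(\vartheta^{(n_{q+1})}-\vartheta^{(n_q)})\psi$ has norm at most $C(n_q+1)^{-\tau'}$. It involves only the indices from $0$ to $n_{q+1}+\ell$, and there are at most $3(n_q+1)\ell$ of them. Therefore
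$$\|v\otimes\vartheta\psi\|_X^p\le C\ell^{\mu p}\Big(1+\sum_{q\ge0}(n_q+1)^{(\mu-\tau')p}\Big)\le C\ell^{\mu p}.\qquad■$$

**Lemma 3.3.** *Let $v\in V$, $0<\eta<1$, and let $\delta_{t_0}$ be the Dirac mass at $t_0$. Extend $S$ by zero. Then $U_0=A^{1/2}(\partial_t+A)^{-1}(v\otimes\delta_{t_0}+S)$ satisfies*
$$\|U_0\|_X\le C\big(\|v\|_H^{1-\eta}\|A^{1/2}v\|_H^\eta+C_S\big),$$
*where $C_S$ depends only on the norms of the factors of $S$.*

**Proof.** By (4), a datum $f\otimes\psi$ produces a sum over $j,l,q$ of atoms of length one, with coefficients at most
$$C\,3^{-q}\,2^{j/2-\max(j,l)}\,\|P_jf\|_H\,\|Q_l\psi\|_{L^2}.$$
For a term of $S$ this is $O(3^{-q}2^{-\max(j,l)/2})$. For the Dirac mass we have $\|Q_l\delta_{t_0}\|_{L^2}\le C2^{l/2}$, and the bound becomes $C3^{-q}2^{-|j-l|/2}\|P_jv\|_H$. Moreover $\|P_jv\|_H\le2^{-j\eta/2}\|v\|_H^{1-\eta}\|A^{1/2}v\|_H^\eta$. These coefficients are summable to every positive power. ■

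### 3.2. Influence of a separated conductivity

**Proposition 3.4.** *Let $T$ solve (2) under the assumptions of Section 2.*

*(i) Let $\tau\ge0$, and assume that every $\theta_i$ belongs to $\mathcal C^\tau$. Then*
$$\|T-T_M\|\le C_\alpha M^{-\alpha}\qquad\text{for every }\alpha<\nu+\tfrac12+\tau .$$

*(ii) There are absolute constants $c_2,\delta_0>0$ with the following property. If $\gamma=1+\theta(t)g(x)$ with $\theta,g$ measurable, $|g|\le1$ and $|\theta|\le\delta$, where $0<\delta\le\delta_0$, then*
$$\|T-T_M\|\le CM^{-\nu-1/2+c_2\delta}.$$

**Proof.** (i) We may assume $\alpha>0$. Choose $p$ such that $\alpha<\nu+1/p-\frac12$ and $1/p<1+\tau$. If $\tau=0$, use the space (a). If $\tau>0$, take $p<1$ and use the space (b), with $1/p-1<\mu<\tau'<\tau$.

Let $I=(t_0,t_1)\subset J$ have length at most $h$, with $T(t_0)\in V$. Set $A=A(t_0)$. Let $\vartheta_i=\theta_i-\theta_i(t_0)$ on $I$, extended continuously by constants. The operators $B_i=A^{-1/2}A_iA^{-1/2}$ are bounded on $H$, uniformly in $t_0$. Consider the equation
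$$U+K\sum_i\vartheta_iB_iU=U_0, \tag{6}$$
where $U_0$ is built from $v=T(t_0)$ and the restriction of $S$ to $I$.

As $h\to0$, $\|\vartheta_i\|_\infty\to0$ uniformly in $I$. When $\tau>0$, we also have $\|\vartheta_i\|_{\tau'}\le C\log^{\tau'-\tau}(e+1/h)\to0$. By Lemmas 3.1 and 3.2, we can fix $h$ so that the Neumann series of (6) converges in $X$ and in $L^2$, uniformly in $I$. Its sum vanishes before $t_0$, and $A^{-1/2}U$ solves the heat equation on $I$ with initial value $T(t_0)$. Hence $U=A^{1/2}T$ on $I$.

Now $T$ is bounded in $H$, and $T(t)\in V$ for almost every $t$. Fix a partition of $J$ of step at most $h$ whose interior nodes are such times. Adding the contributions of the subintervals and using Lemma 3.3, we get
$$\|T\|_{\mathcal S_p}\le C_\eta\big(1+\|T(t_0)\|_V^\eta\big) \tag{7}$$
whenever $T(t_0)\in V$. The singular values in (7) are those of $T$ in $L^2((t_0,b);V)$.

Given $M$, choose $t_0<bM^{-2\alpha}$ with $\|T(t_0)\|_V\le CM^\alpha$, which is possible because $T\in L^2(J;V)$. The norm of $T$ in $L^2((0,t_0);H)$ is $O(M^{-\alpha})$. On $(t_0,b)$ we apply (1), (7) and Lemma 2.1. This gives
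$$E_{C_1M}(T;H)\le CM^{-\alpha}+C_\eta M^{-(\nu+1/p-1/2)+\alpha\eta}.$$
Taking $\eta$ small completes the proof of (i).

(ii) Let $A$ be the operator of the constant part of $\gamma$, let $I=(t_0,b)$, and extend $\theta$ by zero. Equation (6) has one perturbation term, with $\|B\|\le1$. For $p=1+2c_0\delta\le2$, its norm on $\mathcal S_p$ is at most $\frac12$. So (7) holds, and we conclude as before. Since $1/p>1-2c_0\delta$, we may take $c_2=2c_0$. ■

**Remark 3.1.** If the time factors are Hölder continuous, the error decays faster than any power of $M$. No regularity is required of the $\gamma_i$ or of $\partial\Omega$.

**Remark 3.2.** If $a\in V$ in case (i), we may take $t_0=0$ in (7). Then $E_M(T;V)=O(M^{-\rho})$ for every $\rho<\frac12+\tau$. Lemma 2.1 and Proposition 5.1 below show that this exponent is also optimal.

## 4. Oscillating conductivities

From now on $S=0$ and $a=e_1$. For a constant conductivity, the temperature is then a single product.

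### 4.1. Perturbation series

For a symmetric matrix field $w$ with $\|w\|_\infty\le\frac12$, let $T[w]$ be the temperature for the conductivity $\mathrm{Id}+w$. Let $\mathcal Rf$ solve $\partial_tW-\Delta W=\operatorname{div}f$ with zero initial and boundary values, and set $G=\nabla\mathcal R$. The energy estimate shows that $G$ is a contraction of $L^2$. Hence
$$T[zw]=\sum_{m\ge0}z^mW_m[w],\qquad W_0=e^{-r_1t}e_1,\qquad W_m[w]=\mathcal R\big(w\nabla W_{m-1}[w]\big).$$
The coefficients $W_m[w]$ are defined for any bounded $w$, and $\|W_m[w]\|\le C\|w\|_\infty^m$.

For $\alpha>0$ we set
$$[W]_\alpha=\sup_{M\ge0}\,(M+1)^\alpha E_M(W;H).$$
This quantity is lower semicontinuous on $L^2$, and does not increase when the time interval is shortened. It satisfies
$$\Big[\sum_{i=1}^LZ_i\Big]_\alpha\le L^\alpha\sum_{i=1}^L[Z_i]_\alpha. \tag{8}$$

**Lemma 4.1.** *Let $0<\alpha'<\alpha$, $m\ge1$ and $\|w\|_\infty\le\frac12$. If $[T[zw]]_\alpha\le C_0$ for all $z\in[0,1]$, then $[W_m[w]]_{\alpha'}\le C$, where $C$ depends on $C_0,m,\alpha,\alpha'$ but not on $w$.*

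**Proof.** Fix $L>m$, and numbers $y_0,\dots,y_L$ with $\sum_jy_jj^q=\delta_{qm}$ for $0\le q\le L$. For $0<h\le1/L$,
$$\Big\|h^{-m}\sum_jy_jT[jhw]-W_m[w]\Big\|\le Ch^{L+1-m}.$$
Thus $E_{(L+1)M}(W_m[w];H)\le C(h^{-m}M^{-\alpha}+h^{L+1-m})$. Take $h=M^{-(\alpha-\alpha')/m}/L$, with $L$ large enough. ■

Fix a point $x_0\in\Omega$ where $\partial_1e_1\ne0$. Let $D$ be an open cube near $x_0$, parallel to the axes, such that $\bar D\subset\Omega$ and $\partial_1e_1\neq0$ on $\bar D$. Let $J_0$ be an interval with closure in $J$.

Given $n$, cut $J_0$ into equal intervals $J_1,\dots,J_n$. If $d=1$, cut $D$ likewise into $D_1,\dots,D_n$. If $d\ge2$, cut $D$ in the first two directions into $\lceil\sqrt n\rceil^2$ equal boxes, and keep $n$ of them. In both cases $|D_i|\asymp n^{-1}$, and the side along $x_1$ is a shortest one, of length $\asymp n^{-\nu}$.

Let $\chi$ and $\psi$ be fixed non-zero measurable functions with values in $[0,1]$, compactly supported in the open unit cube and the open unit interval. Let $\chi_i$ and $\psi_j$ be their affine copies in $D_i$ and $J_j$. Let $\mathsf P$ be the projector of $\mathbb R^d$ on the first axis. To a real $n\times n$ matrix $\Gamma$ we attach
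$$w_\Gamma=\sum_{i,j}\Gamma_{ij}\,\chi_i(x)\psi_j(t)\,\mathsf P .$$

**Lemma 4.2.** *If $E_M(W_1[w_\Gamma];H)\le C_0(M+1)^{-\alpha}$ for $0\le M\le n$, then*
$$|\det\Gamma|^{1/n}\le C\,C_0\,n^{\nu+1/2-\alpha},$$
*where $C$ is independent of $n$, $\Gamma$ and $C_0$.*

**Proof.** Take test functions $\phi$ and $\zeta$ in the unit cube and interval, with $\phi=x_1$ near $\operatorname{supp}\chi$ and $\zeta=1$ on $\operatorname{supp}\psi$. Let $\phi_i,\zeta_j$ be their affine copies. Testing the equation of $W=W_1[w_\Gamma]$ gives
$$\int W\,(\phi_i\zeta_j'+\zeta_j\Delta\phi_i)=\Gamma_{ij}\int\chi_i\,\partial_1e_1\,\partial_1\phi_i\,dx\int\psi_je^{-r_1t}\,dt .$$
The two integrals on the right have moduli $\asymp n^{\nu-1}$ and $\asymp n^{-1}$.

The left side defines a linear map from $L^2$ into matrices, which sends $M$-term sums to matrices of rank at most $2M$. The supports being disjoint, its norm into the Frobenius space is at most $C(1+n^{2\nu-1})\le Cn^{2\nu-1}$. So the Frobenius distance from $\Gamma$ to the matrices of rank $2M$ is at most $CC_0n^{1+\nu}(M+1)^{-\alpha}$. With $M=\lfloor m/4\rfloor$, this yields
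$$\sigma_m(\Gamma)\le CC_0\,n^{1+\nu}m^{-\alpha-1/2}.$$
Multiply these bounds and use $n!\ge(n/e)^n$. ■

**Remark 4.1.** The proof is unchanged if $\mathsf P$ is replaced by the identity. Take Hadamard matrices, for which $|\det\Gamma|^{1/n}=\sqrt n$, and smooth cut-offs. The conductivities $1+c(\log n)^{-\tau}\sum\Gamma_{ij}\chi_i\psi_j$ stay in a small ball around $1$ in $\mathcal C^\tau(\bar J;C(\bar\Omega))$. By Lemmas 4.1 and 4.2, a bound $CM^{-\alpha}$ that is uniform on this ball forces $\alpha\le\nu$. The gain $\frac12+\tau$ is therefore due to separation.

### 4.2. Effective conductivity

**Lemma 4.3.** *Let $f\in C_c^\infty(\Omega\times J)^d$ and $\mathsf e=\exp\mathrm i(\xi x_1+\omega t)$. Then*
$$\|G(f\mathsf e)\|+\|\mathcal R(f\mathsf e)\|\le C\|f\|_{C^2}\frac{1+\xi^2}{|\omega|}\qquad(\omega\ne0),$$
$$\|G(f\mathsf e)+\mathsf Pf\mathsf e\|+\|\mathcal R(f\mathsf e)\|\le C\|f\|_{C^2}\Big(\frac1{|\xi|}+\frac{|\omega|}{\xi^2}\Big)\qquad(|\xi|\ge1).$$

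**Proof.** We compare $\mathcal R(f\mathsf e)$ with an explicit $Z$. By the energy estimate, their difference in $L^2(J;V)$ is controlled by the residual $\partial_tZ-\Delta Z-\operatorname{div}(f\mathsf e)$ in $L^2(J;V')$.

For the first bound, take $Z=(\mathrm i\omega)^{-1}\operatorname{div}(f\mathsf e)$. The residual is $\operatorname{div}\big((\mathrm i\omega)^{-1}\mathsf e\,\partial_tf-\nabla Z\big)$. Both it and $\nabla Z$ have the required size.

For the second, take $Z=-(\mathrm i\xi)^{-1}f_1\mathsf e$. Then $Z$ and $\nabla Z+\mathsf Pf\mathsf e$ are $O(\|f\|_{C^1}/|\xi|)$. The residual is
$$\partial_tZ+(\mathrm i\xi)^{-1}\operatorname{div}(\mathsf e\nabla f_1)-\mathsf e\sum_{l\ge2}\partial_lf_l .$$
It is estimated through $\|u\mathsf e\|_{V'}\le C\|u\|_{C^1}/|\xi|$, which follows by integration by parts in $x_1$. ■

Here is a first consequence. For $0\le\zeta\le1$, let $\kappa_\zeta$ be the $1$-periodic function equal to the indicator of $[0,\zeta)$ on $[0,1)$. Expand it in Fourier series and use the first bound with $\xi=0$. For every $f\in L^2$, we find that $\mathcal R((\kappa_\zeta(\Lambda t)-\zeta)f)\to0$ in $L^2(J;V)$. Passing to the limit in each term of the perturbation series gives
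$$T[\kappa_\zeta(\Lambda t)\,w]\to T[\zeta w]\quad\text{in }L^2,\qquad\Lambda\to\infty. \tag{9}$$

We now build a profile with $k$ scales. On the torus $\mathbb T^k=(\mathbb R/2\pi\mathbb Z)^k$, let $\langle\cdot\rangle$ and $\mathcal P_0$ denote the mean. For $1\le q\le k$, let $\mathcal P_q$ be the projector on the Fourier modes whose last non-zero entry is the $q$-th. It is the $q$-th martingale difference, and commutes with multiplication by functions of the first $q-1$ variables. In the products below, each operator acts on everything to its right.

**Lemma 4.4.** *There is a real trigonometric polynomial $\beta$ on $\mathbb T^k$ with $|\beta|\le1$, $\langle\beta\rangle=0$ and*
$$\big|\langle\beta\,\mathcal P_k\,\beta\,\mathcal P_{k-1}\,\beta\cdots\mathcal P_1\beta\rangle\big|\ge5^{-k}.$$

**Proof.** Let $\rho_q=\operatorname{sgn}\sin u_q$, and let $\mathbf 1_q$ be the indicator of $\{\rho_1=\dots=\rho_q=1\}$, with $\mathbf 1_0=1$. Set
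$$\beta_*=\tfrac12\sum_{q=1}^k(-1)^q\rho_q\mathbf 1_{q-1}.$$
This function has mean zero and takes its values in $\{-1,-\frac12,0,\frac12\}$. Its $q$-th term is $\mathcal P_q\beta_*$. For $\beta_*$, the expression in the lemma is the modulus of
$$\Big\langle\beta_*\prod_q(\mathcal P_q\beta_*)\Big\rangle=\pm2^{-k}\langle\beta_*\rho_k\mathbf 1_{k-1}\rangle=\pm4^{-k}.$$
Take for $\beta$ a Fejér mean of $\beta_*$ of high order. ■

Let $\Phi=\beta\otimes\beta$ on $\mathbb T^k\times\mathbb T^k$. For $s\in\{0,1\}^k$, define an orthogonal projector and real numbers by
$$\Pi_s=\sum_{q>q'\ge0}\mathcal P_q\otimes\mathcal P_{q'}+\sum_{q=1}^ks_q\,\mathcal P_q\otimes\mathcal P_q,\qquad F_m(s)=\big\langle\Phi(-\Pi_s\Phi)^{m-1}1\big\rangle .$$
Then $F_1=0$, $|F_m|\le1$, and $F_m$ is a polynomial in $s$ of degree less than $m$.

For a function $F$ on $\{0,1\}^k$, consider the mixed difference
$$\mathfrak dF=\sum_{\varepsilon\in\{0,1\}^k}(-1)^{k-|\varepsilon|}F(\varepsilon).$$
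It annihilates the polynomials of degree less than $k$. For $s\in\{0,1\}^k$, the mixed difference of $\varepsilon\mapsto F(\varepsilon s)$ is $s_1\cdots s_k\,\mathfrak dF$, where $\varepsilon s$ is the entrywise product. Extracting the coefficient of $s_1\cdots s_k$ in $F_{k+1}$, we find a sum of squares over permutations:
$$|\mathfrak dF_{k+1}|=\sum_\pi\big\langle\beta\,\mathcal P_{\pi(k)}\,\beta\cdots\mathcal P_{\pi(1)}\beta\big\rangle^2\ge25^{-k}. \tag{10}$$

Let $N\ge2$. Give each $D_i$ a label $\mathsf x(i)$ and each $J_j$ a label $\mathsf y(j)$, both in $\{1,\dots,N\}^k$. Set
$$s_q(i,j)=\begin{cases}1&\text{if }\mathsf x_q(i)\ge\mathsf y_q(j),\\0&\text{otherwise,}\end{cases}\qquad \Gamma_{ij}=\prod_{q=1}^ks_q(i,j). \tag{11}$$
Let $\mathcal L_N$ be the $N\times N$ lower triangular matrix of ones. Every square submatrix of the Kronecker power $\mathcal L_N^{\otimes k}$ has the form (11).

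For $\varepsilon\in\{0,1\}^k$ and $\Lambda$ large, define frequency vectors $\xi_i,\omega_j\in\mathbb R^k$ by
$$\xi_{iq}=\Lambda^{q(N+1)+\mathsf x_q(i)},\qquad\omega_{jq}=\Lambda^{2q(N+1)+2\mathsf y^\varepsilon_q(j)-1}.$$
Here $\mathsf y^\varepsilon_q=\mathsf y_q$ if $\varepsilon_q=1$, and $\mathsf y_q^\varepsilon=N+1$ if $\varepsilon_q=0$. The ratio $\xi_{iq}^2/\omega_{jq'}$ is at least $\Lambda$ if $q>q'$, or if $q=q'$ and $\varepsilon_qs_q(i,j)=1$. In all other cases it is at most $1/\Lambda$.

Let $g_0$ be a fixed bounded function of $x$ that vanishes on $D$. Our separated perturbation is
$$w_\Lambda=\theta_\Lambda\,(g_0+g_\Lambda),\qquad\theta_\Lambda=\sum_j\psi_j(t)\,\beta(t\omega_j),\qquad g_\Lambda=\sum_i\chi_i(x)\,\beta(x_1\xi_i).$$
Its effect is described by
$$w^{(q)}=\sum_{i,j}F_q\big(\varepsilon s(i,j)\big)(\chi_i\psi_j)^q\,\mathsf P,\qquad W_0^*=W_0,\qquad W_m^*=\mathcal R\sum_{q=1}^mw^{(q)}\nabla W^*_{m-q}. \tag{12}$$

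**Proposition 4.5.** *For each $m$, $W_m[w_\Lambda]\to W_m^*$ in $L^2$ as $\Lambda\to\infty$. This holds for any measurable $\chi_i,\psi_j$ with values in $[0,1]$ that vanish outside $D_i,J_j$. If they are the copies of fixed smooth $\chi,\psi$, and if $g_0\in C_c^\infty(\Omega)$, then*
$$\|W_m[w_\Lambda]-W_m^*\|\le Cn^C/\Lambda\qquad\text{for }\Lambda\ge C,$$
*where $C$ is independent of $n$, $N$, $\varepsilon$ and the labels.*

**Proof.** Fix a mode $(\lambda,\lambda')\ne0$ in $\mathbb Z^k\times\mathbb Z^k$, and let $\mathsf e=\exp\mathrm i(\lambda\cdot\xi_i\,x_1+\lambda'\cdot\omega_j\,t)$. For large $\Lambda$, each scalar product is comparable to its last non-zero term. Lemma 4.3 gives
$$G(f\mathsf e)\simeq-\varpi\,\mathsf Pf\mathsf e,\qquad\mathcal R(f\mathsf e)\simeq0, \tag{13}$$
where $\varpi\in\{0,1\}$ is the symbol of $\Pi_{ij}:=\Pi_{\varepsilon s(i,j)}$ at that mode. The errors are $O(\|f\|_{C^2}/\Lambda)$ for test functions $f$. By density they are $o(1)$ for every $f\in L^2$.

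We prove by induction that $W_m[w_\Lambda]\simeq W_m^*$ and
$$\nabla W_m[w_\Lambda]\simeq\nabla W_m^*+\sum_{i,j}\sum_{q=1}^m(\chi_i\psi_j)^q\,\big[(-\Pi_{ij}\Phi)^q1\big](x_1\xi_i,t\omega_j)\,\mathsf P\nabla W^*_{m-q}. \tag{14}$$
This is clear for $m=0$. Multiply (14) by $w_\Lambda$.

Since $g_0$ vanishes on $D$, it contributes only $g_0\theta_\Lambda\nabla W_m^*$. This term oscillates in time alone and has no zero mode. By (13), its images under $G$ and $\mathcal R$ are negligible.

The other terms contain the trigonometric polynomials $\Phi(-\Pi_{ij}\Phi)^q1$, for $0\le q\le m$. Their means contribute $\sum_qw^{(q+1)}\nabla W^*_{m-q}$; the term $q=0$ vanishes because $F_1=0$. The image of this sum under $\mathcal R$ is $W^*_{m+1}$. By (13), the non-zero modes are negligible under $\mathcal R$, while $G$ acts on them as $-\Pi_{ij}\mathsf P$. This is the claim for $m+1$.

In the smooth case, (13) has been used $O(n^2)$ times. Each amplitude $f$ is a product of cut-offs, or of $g_0\psi_j$, with a field $\nabla W_q^*$ or $\mathsf P\nabla W_q^*$ and a bounded constant. Apply the interior estimates for the heat equation inductively to (12). On compact subsets of $\Omega\times J$, the derivatives of $W_q^*$ of any fixed order are then $O(n^C)$. Hence $\|f\|_{C^2}=O(n^C)$, and the rate follows. ■

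The $W_m^*$ are the Taylor coefficients of $z\mapsto T[\sum_qz^qw^{(q)}]$. If $|g_0|\le1$ and $|z|\le\frac13$, summing the series gives
$$T[zw_\Lambda]\to T\Big[\sum_{q\ge1}z^qw^{(q)}\Big]\quad\text{in }L^2. \tag{15}$$

As polynomials in $\varepsilon$, $w^{(q)}$ and $W_q^*$ have degree less than $q$ for $q\ge1$. In formula (12) for $W^*_{k+1}$, only the term $q=k+1$ can thus reach degree $k$. Consequently
$$\mathfrak dW^*_{k+1}=(\mathfrak dF_{k+1})\,W_1[w_\Gamma], \tag{16}$$
where $\Gamma$ is given by (11), and $w_\Gamma$ is built with the cut-offs $\chi^{k+1}$ and $\psi^{k+1}$.

## 5. Optimality of the rates

### 5.1. Continuous factors

**Proposition 5.1.** *Let $\tau\ge0$ and $0<\delta\le\frac12$. There exist $\theta\in\mathcal C^\tau$ and $g\in C(\bar\Omega)$, with $\|\theta\|_\tau\le\delta$ and $|g|\le1$, such that the solution of (2) for $\gamma=1+\theta g$, $S=0$ and $a=e_1$ satisfies*
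$$\limsup_{M\to\infty}M^\alpha\|T-T_M\|=\infty\qquad\text{for every }\alpha>\nu+\tfrac12+\tau .$$

**Proof.** Consider the pairs $(\theta,g)\in C_c^\infty(J)\times C_c^\infty(\Omega\setminus\{x_0\})$ with $\|\theta\|_\tau<\delta$ and $\|g\|_\infty<1$. Let $\mathcal K$ be their closure in $\mathcal C^\tau\times C(\bar\Omega)$. The sets $\{[T[\theta g]]_\alpha\le C_0\}$ are closed in $\mathcal K$. By Baire's theorem, applied to rational $\alpha$ and integer $C_0$, it suffices to show that they have empty interior when $\alpha>\nu+\frac12+\tau$.

Suppose that one of them has an interior point. We may take it to be one of the smooth pairs, say $(\theta_0,\tilde g_0)$. Then $\theta_0$ vanishes on some interval $(0,b')$, and $\tilde g_0$ vanishes on a cube $D$ near $x_0$ that does not contain $x_0$. Restrict the temperatures to $(0,b')$, which now plays the role of $J$. For some $\varrho>0$ we obtain
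$$\big[T[\theta(\tilde g_0+g)]\big]_\alpha\le C_0 \tag{17}$$
for all $\theta\in C_c^\infty(0,b')$ and $g\in C_c^\infty(D)$ with $\|\theta\|_\tau\le\varrho$ and $\|g\|_\infty\le\varrho$.

Fix $k\ge1$ and $0<\alpha'<\alpha$. Take smooth cut-offs, $g_0=\tilde g_0/\varrho$ and $n=N^k$. Use all the labels, so that $\Gamma=\mathcal L_N^{\otimes k}$ and $\det\Gamma=1$. Let $\Lambda=n^L$, where $L$ is so large that the error in Proposition 4.5, for $m=k+1$, is $O(n^{-\alpha'})$. Constants below do not depend on $N$.

The function $\theta_\Lambda$ is bounded by one, and its Lipschitz constant is at most $\exp(CN\log N)$. Hence $\|\theta_\Lambda\|_\tau\le C(N\log N)^\tau$. So (17) applies to $\theta=zc(N\log N)^{-\tau}\theta_\Lambda$ and $g=\varrho g_\Lambda$, for a small $c>0$ and all $z\in[0,1]$. Lemma 4.1 and homogeneity give, for every $\varepsilon$,
$$\big[W_{k+1}[w_\Lambda]\big]_{\alpha'}\le C(N\log N)^{\tau(k+1)}.$$
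Take the mixed difference in $\varepsilon$. By (8), Proposition 4.5, (16) and (10),
$$E_M(W_1[w_\Gamma];H)\le C(N\log N)^{\tau(k+1)}(M+1)^{-\alpha'},\qquad0\le M\le n .$$
Lemma 4.2 now yields
$$1\le C(N\log N)^{\tau(k+1)}N^{k(\nu+1/2-\alpha')}.$$
Letting $N\to\infty$ gives $\alpha'\le\nu+\frac12+\tau(1+1/k)$. This is false for $\alpha'$ close to $\alpha$ and $k$ large. ■

### 5.2. Measurable factors

Without continuity, the exponent $\nu+\frac12$ is lost at every amplitude.

**Proposition 5.2.** *There is an absolute constant $c_1>0$ with the following property. For $0<\delta\le1/450$, there exist measurable $\theta$ and $g$, with $|\theta|\le\delta$ and $|g|\le1$, such that the solution of (2) for $\gamma=1+\theta g$, $S=0$ and $a=e_1$ satisfies*
$$\limsup_{M\to\infty}M^{\nu+1/2-c_1\delta}\|T-T_M\|=\infty .$$

**Proof.** Set $c_*=1350\,\pi e^2$ and $c_1=1/(4c_*)$. Let $\alpha=\nu+\frac12-c_1\delta$ and $\alpha'=\alpha-c_1\delta$.

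The admissible pairs form a complete space for the $L^1$-distance. The perturbation series shows that $T[\theta g]$ depends continuously on the pair. Suppose that a set $\{[T[\theta g]]_\alpha\le C_0\}$ has an interior point. We can modify that point freely on a short interval $(0,b')$ and on a small cube $D$. After restriction to $(0,b')$, we obtain a function $g_0$ vanishing on $D$, with $|g_0|\le1$, such that
$$\big[T[\theta(g_0+g)]\big]_\alpha\le C_0 \tag{18}$$
for all $|\theta|\le\delta$ and all $|g|\le1$ supported in $D$. By Baire's theorem it suffices to contradict (18).

*Choice of the amplitude.* Let $F(s;z)=\sum_mz^mF_m(s)$ and $f(z)=\sum_mz^m\,\mathfrak dF_m$. The coefficients of $f$ are bounded by $2^k$. On $[-\delta,\delta]$, $f$ therefore differs from its Taylor polynomial $\tilde f$ of degree $2k+1$ by at most
$$(2\delta^2)^{k+1}\le(\delta/225)^{k+1}.$$
By Bernstein's inequality, a polynomial of degree $m$ bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^m\le3^m$ on the unit disc. Its coefficients obey the same bound. With (10), this gives
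$$\max_{[-\delta,\delta]}|\tilde f|\ge3^{-2k-1}25^{-k}\delta^{k+1}=75\,(\delta/225)^{k+1}.$$
So for each $k$ we can choose $z\in[-\delta,\delta]$ with
$$|f(z)|\ge(\delta/225)^{k+1}. \tag{19}$$

*Passage to the limit.* Let $\chi$ and $\psi$ be fixed indicator functions, and let $\Gamma$ be any square submatrix of $\mathcal L_N^{\otimes k}$, written as in (11). Set
$$w_\varepsilon=\sum_{i,j}F\big(\varepsilon s(i,j);z\big)\,\chi_i\psi_j\,\mathsf P,\qquad\|w_\varepsilon\|_\infty\le\tfrac12 .$$
Apply (18) to $\theta=z\kappa_\zeta(\Lambda't)\theta_\Lambda$ and $g=g_\Lambda$. First let $\Lambda\to\infty$, using (15) with the cut-offs $\kappa_\zeta(\Lambda't)\psi_j$. Then let $\Lambda'\to\infty$, using (9). Lower semicontinuity gives
$$\big[T[\zeta w_\varepsilon]\big]_\alpha\le C_0\qquad\text{for all }\zeta\in[0,1].$$
By Lemma 4.1, $[W_1[w_\varepsilon]]_{\alpha'}\le C$, where $C$ is independent of $k$, $N$, $\Gamma$ and $\varepsilon$.

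*Conclusion.* The mixed difference of $w_\varepsilon$ is $f(z)w_\Gamma$, and $W_1$ is linear. By (8), and since $2^{1+\alpha'}\le6$,
$$|f(z)|\,\big[W_1[w_\Gamma]\big]_{\alpha'}\le C6^k .$$
The order $n$ of $\Gamma$ is at most $N^k$. Lemma 4.2 and (19) therefore give
$$|\det\Gamma|^{1/n}\le C\,6^k\,(225/\delta)^{k+1}N^{2c_1\delta k}.$$
Choose $\Gamma$ as in Proposition A.1, take $k$-th roots and let $k\to\infty$. For every $N\ge2$ we obtain
$$\frac{\log N}{\pi}\le\frac{1350}{\delta}\,N^{2c_1\delta}.$$
If $c_*/\delta\le\log N\le2c_*/\delta$, the left side is at least $1350e^2/\delta$ and the right side is at most $1350e/\delta$. This is a contradiction. ■

**Remark 5.1.** In both propositions, the pairs $(\theta,g)$ with slow convergence form a residual subset of the complete space used in the proof.

## 6. Conclusion

With a separated conductivity whose time factors lie in $\mathcal C^\tau$, the worst-case KL-truncation error has the exact exponent $\max(1/d,1/2)+\frac12+\tau$. Two products of continuous functions, with a sum arbitrarily close to a constant, already attain it. For measurable factors of small amplitude $\delta$, the exponent falls below $\max(1/d,1/2)+\frac12$ by an amount of order $\delta$. We have not determined the behavior at the critical exponent itself, the best constant in front of $\delta$, or the exponent for measurable factors of large amplitude.

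## Appendix. Minors of some triangular matrices

The following bound is a form of the results of [13] on Kronecker powers of $\mathcal L_N$. We include a short proof.

**Proposition A.1.** *For $N\ge2$ and $k\ge1$, the matrix $\mathcal L_N^{\otimes k}$ has a square submatrix $\Gamma$, of some order $n$, such that*
$$|\det\Gamma|^{1/n}\ge\frac{(\pi^{-1}\log N)^k}{e\,(1+k\log N)} .$$

**Proof.** The matrix $(\mathcal L_N\mathcal L_N^T)^{-1}$ is the second difference matrix with one Dirichlet end and one Neumann end. Its eigenvectors are $(\sin l\phi_j)_l$, where $\phi_j=(2j-1)\pi/(2N+1)$. Hence
$$\sigma_j(\mathcal L_N)=\frac1{2\sin(\phi_j/2)}\ge\frac N{\pi j}.$$

Let $\mathcal N=N^k$. The singular values $\sigma_m$ of $\mathcal L_N^{\otimes k}$ add up to at least $\mathcal N(\pi^{-1}\log N)^k$. If $n$ maximizes $m\sigma_m$, they also add up to at most $(1+\log\mathcal N)\,n\sigma_n$.

By the Cauchy–Binet formula, the sum of the squares of the $\binom{\mathcal N}{n}^2$ minors of order $n$ is the $n$-th elementary symmetric function of the $\sigma_m^2$. It is thus at least $\sigma_n^{2n}$. Since $\binom{\mathcal N}n\le(e\mathcal N/n)^n$, one of these minors satisfies $|\det\Gamma|^{1/n}\ge n\sigma_n/(e\mathcal N)$. Combining the bounds gives the result. ■
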